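# Limits of Separated Estimation and Optimization for Network Risk Limiting Dispatch

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Qin, Poolla and Varaiya showed that an $\ell_1$-bounded linear rule for the uniform reserve of a power network can be learned directly, from a number of samples logarithmic in the number of features. We show that this guarantee cannot be extended to procedures that first forecast the demand distribution and then optimize. We construct DC networks with $N$ buses and at most $E$ lines, for any $E$ between $6N$ and $N(N-1)/2$, whose line ratings store $E^{1-o(1)}$ bits. Each bit can be read from the per-bus dispatch cost with margin $N^{-o(1)}$. Suppose the forecaster receives any summary of the ratings of up to $E^{1-o(1)}$ bits, and knows only that the day-ahead price is one of two nearby values. For per-bus accuracy $\epsilon$ below a threshold $N^{-o(1)}$, and with $\mathrm{poly}(N/\epsilon)$ features, every such procedure needs $E^{1-o(1)}/\epsilon^2$ samples in the worst case. The direct method needs $O(\log(N/\epsilon)/\epsilon^2)$. Both the summary length and the extra sample size are optimal up to factors $N^{o(1)}$.**

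## I. Introduction

Uncertain renewable generation forces a system operator to buy reserve before the net demand is known. Historical data can enter this decision in two ways:

- in a *separated* procedure, a forecaster produces a demand distribution for the delivery hour, and the operator optimizes against it;
- in a *direct* procedure, the decision rule is fitted to the data using the actual dispatch cost.

Qin, Poolla and Varaiya [1] developed direct procedures for risk limiting dispatch (RLD), with finite-sample guarantees that cover uniform reserve on a general network. They were motivated by the concern that a forecaster who lacks the cost function cannot tell which errors matter.

Their results leave open whether a sufficiently good forecaster could achieve the same guarantees. This would be a useful improvement. Forecasts are often produced outside the control room, and network data are often confidential. One might at least hope that a reduced model of the network would tell the forecaster enough.

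In this paper we show that, in the worst case, it does not. The forecaster needs either almost one bit per transmission line or almost $1/\epsilon^2$ samples per line. This holds although the decision is a single number and the operator who makes it knows the network exactly.

### A. Contribution and paper organization

Section II defines separated procedures, with no restriction on the forecasting model or on computation. Section III shows that the dispatch costs generated by two-valued line ratings have fat-shattering dimension $E^{1-o(1)}$ at per-bus scale $N^{-o(1)}$. The network used there is complete, with identical reactances and uniform prices. Section IV gives the lower bound for separated procedures and a nearly matching upper bound. Section V extends the results to sparse networks. Proofs are in the appendices.

### B. Literature

RLD was introduced in [2] and studied on networks in [3]. Chen and Qin [4] extend the direct method of [1] to nodal decisions and compare it numerically with a separated procedure. Theoretical comparisons of the two approaches include [5], for point predictions, and [6], for parametric estimators. Our lower bound covers every distributional forecaster.

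A forecast that serves many cost functions is called an omnipredictor [7]. For binary outcomes and proper losses, omniprediction has nearly the same sample complexity as minimizing one loss [8], [9]. Upper bounds for multidimensional outcomes appear in [10], [11]. Our upper bound adapts the game-based method of [8]–[11], and we claim no novelty for that method. The closest lower bounds we know are in [12]. They also exploit the decision maker's best response, but concern broad classes such as all bounded Lipschitz losses. Our losses are convex dispatch costs of one physical network, and our forecaster is given an arbitrary long message about the true loss.

The construction combines known tools. Assadi, Khanna and Li [13] use Ruzsa–Szemerédi graphs [14] and hidden parities to prove space lower bounds for estimating matching size. Representing parities by path or cycle lengths appears in [15]. Shattering requires in addition one fixed list of queries that reads every stored bit, which we obtain from a locally decodable code. Codes were used for lower bounds in convex learning in [16], and local decodability was related to uniform deviations in [17]. Lemma 3 is a variant of known results on sparse extractors [18].

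## II. Formulation

### A. Notations

We write $[k]=\{1,\dots,k\}$ and $(y)_+=\max\{y,0\}$, and $\mathbf 1$ is the all-one vector. Throughout,
$$\Lambda=\exp\big(C\sqrt{\log N}\,\log\log N\big)=N^{o(1)},$$
where $C$ is a sufficiently large absolute constant.

### B. Uniform reserve

We use the model of [1, Sec. V]. A connected DC network has $N$ buses, at most $E\le N(N-1)/2$ lines, and shift-factor matrix $H$. Each line has at most two admissible ratings. For a vector $f$ of admissible ratings, the injection region is
$$\mathcal P_f=\{P\in\mathbb R^N:\mathbf 1^\top P=0,\ |HP|\le f\}.$$
At every bus the real-time price is $1$ and the day-ahead price is $\alpha\in(0,1)$.

The operator schedules $\widehat d+\Delta\mathbf 1$, where $\widehat d$ is an exogenous point forecast and $\Delta\in\mathbb R$ is the reserve. Let $d$ denote net demand minus $\widehat d$. Up to a term that does not depend on $\Delta$, the cost per bus is
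$$\ell(\Delta,d)=\alpha\Delta+\varphi_f(\Delta,d),\qquad 
\varphi_f(\Delta,d)=\frac1N\min_{P\in\mathcal P_f}\sum_{v}(P_v+d_v-\Delta)_+ .\tag{1}$$
The function $\varphi_f$ is convex, nonincreasing and 1-Lipschitz in $\Delta$. It is also 1-Lipschitz in $d$ for the $\ell_\infty$ norm. Hence $\ell$ is 1-Lipschitz in each argument.

There are $p$ features per bus, including $\widehat d$. We assume:

**A1** The training set $S_n=\{(X_i,D_i)\}_{i\le n}$ and the test pair $(X_*,D_*)$ are i.i.d.

**A2** $X\in[-1,1]^{Np}$ and $D\in[-1,1]^N$.

The benchmark is the class $\mathcal H=\{x\mapsto w^\top x:\|w\|_1\le1\}$ used by the algorithm ERM-L1 of [1]. The *excess cost* of a decision $\widehat\Delta$ is
$$\mathbb E\,\ell(\widehat\Delta,D_*)-\min_{h\in\mathcal H}\mathbb E\,\ell(h(X_*),D_*).$$
By symmetrization, contraction and the Rademacher bound for $\mathcal H$ used in [1, Lemma 1], the excess cost of ERM-L1 on every network is at most
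$$\sqrt{8\log(2Np)/n}.\tag{2}$$

### C. Separated procedures

The topology, the reactances, the admissible ratings and two possible prices $\alpha_-,\alpha_+$ are public.

**Definition 1:** A *separated procedure with $B$ bits of disclosure* has three steps.

1. The operator publishes a summary $T(f)\in\{0,1\}^B$ of the actual ratings.
2. From $(T(f),S_n,X_*)$, the forecaster produces a distribution $Q$ on $\mathbb R^N$ with finite mean.
3. Knowing $f$ and $\alpha\in\{\alpha_-,\alpha_+\}$, the operator chooses a minimizer $\widehat\Delta$ of $\mathbb E_{D\sim Q}\,\ell(\Delta,D)$.

The steps may share a random seed, and any tie-breaking rule is allowed. The *worst-case excess cost* is the supremum of the excess cost over $f$, $\alpha$ and all distributions satisfying A1 and A2.

The summary could describe a reduced network or a trained surrogate of the cost. It may not depend on the data or on the realized price. The forecast need not resemble the true demand distribution and may be designed purely to steer the operator.

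## III. Storing Information in Line Ratings

Until Section V, the *complete network* has $E=N(N-1)/2$ lines of unit susceptance, each rated $1/N$ or $2/N$. The flow from $v$ to $v'$ is $(P_v-P_{v'})/N$. A line with the lower rating is called *tight* and imposes $|P_v-P_{v'}|\le1$. Every other line imposes $|P_v-P_{v'}|\le2$.

### A. Statement

**Definition 2:** Given $\Delta_0<\Delta_1$, a *ramp with price $\tau$* is a function $g:\mathbb R\to\mathbb R$ such that
$$g(\Delta)=\tau(\Delta_1-\Delta)_+\quad(\Delta\ge\Delta_0),\qquad g(\Delta)\ge g(\Delta_0)+\tfrac12(\Delta_0-\Delta)\quad(\Delta\le\Delta_0).$$

For an array $m\in\{\pm1\}^{t\times k}$ and an *address* $I=(i_1,\dots,i_t)\in[k]^t$, put $m_I=\prod_{l=1}^t m_{l,i_l}$.

**Theorem 1:** For every sufficiently large $N$ there are integers $k\ge E/\Lambda$ and $t\ge2\log_2k$, and numbers $-1\le\Delta_0<\Delta_1\le1$ and $0<\delta\le1/20$, with
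$$\gamma:=\delta(\Delta_1-\Delta_0)\ge2/\Lambda,$$
for which the following holds. There are rating vectors $f(m)$ of the complete network, indexed by $m\in\{\pm1\}^{t\times k}$, and profiles $d^{I,b}\in\{-1,0,1\}^N$, indexed by $I\in[k]^t$ and $b=\pm1$, such that $\varphi_{f(m)}(\cdot,d^{I,b})$ is always a ramp with price
$$\bar\tau+\delta\,b\,m_I,\qquad\text{where }\bar\tau=\tfrac12-\delta .$$

We abbreviate $\varphi_{f(m)}$ to $\varphi_m$. The profiles do not depend on $m$, so each profile reads one parity of the stored array.

A function class *shatters* a set of points at scale $\epsilon$ if there are thresholds at these points such that every above/below pattern is realized with margin at least $\epsilon$. The largest size of such a set is the *fat-shattering dimension*.

**Corollary 1:** On the complete network with $N$ large, the class $\{d\mapsto\varphi_f(\Delta_0,d)\}_f$ on $[-1,1]^N$ has fat-shattering dimension between $E/\Lambda$ and $E$ at scale $1/\Lambda$. Any summary of $f$ that determines this function with uniform error less than $1/\Lambda$ needs at least $E/\Lambda$ bits.

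Indeed, the $k$ profiles with $I=(i,1,\dots,1)$ and $b=1$ are shattered at scale $\gamma$, and the class has at most $2^E$ members.

**Remark 1 (Role of the voltage law):** If flows could be routed freely within the ratings, we would have $N\varphi_f(\Delta,d)=\max_S\{\sum_{v\in S}(d_v-\Delta)-\mathrm{cut}_f(S)\}$. A cut sparsifier with $O(N/\epsilon^2)$ lines [19] would then preserve $\varphi_f$ within $O(\epsilon)$ for $|\Delta|,\|d\|_\infty\le1$. The need for $N^{2-o(1)}$ bits is therefore due to Kirchhoff's voltage law.

### B. Construction

For an integer $s\ge2$, put
$$r=2^{s^2},\quad q=2^s-1,\quad \rho=\frac{r-1}{q},\quad k_0=\lfloor2^s/s\rfloor^s,\quad t=4s^2 .$$
Let $1\le R\le r$ and $k=Rk_0$. For Theorem 1 we take $R=r$.

*1) Code:* We use a standard property of Reed–Muller codes.

**Lemma 1:** There is an encoding $\{\pm1\}^{k_0}\to\{\pm1\}^r$ in which every message position has $\rho$ pairwise disjoint *recovery sets* of $q$ code positions. For every message, the product of the code bits over each recovery set equals the message bit at that position.

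*2) Blocks:* By Behrend's theorem [20], for some $M\le r2^{O(s)}$ there is a set $A\subset[M]$ of size $r$ with no nontrivial three-term arithmetic progression. A *block* is a bipartite graph with left vertices $[2M]$ and right vertices $[3M]$. For $j\in[R]$, its *row $j$* consists of the $r$ edges $(j+\nu,\,j+2\nu)$ with $\nu\in A$.

An edge determines $j$ and $\nu$, so the rows are disjoint. Each row is an induced matching, as in [14]. Indeed, an edge from $j+\nu$ to $j+2\nu'$ requires $2\nu'-\nu\in A$, which forces $\nu=\nu'$. We take $t$ disjoint blocks.

*3) Router:* Let $2^w$ be the least power of two that is at least $3Mt$. The Beneš graph has $2w+1$ levels of $2^w$ vertices, and $4w2^w$ edges between consecutive levels. Every bijection from its first level (inputs) to its last level (outputs) is realized by vertex-disjoint paths of length $2w$ [21].

Subdivide each edge of the Beneš graph once. Join each right block vertex to its own input by a new edge. Identify each left block vertex with its own output. Call the resulting graph $G$. It is bipartite: the original Beneš vertices are on the left, and the subdivision vertices and right block vertices are on the right.

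*4) Ratings:* For each $l\in[t]$, split $(m_{l,i})_{i\in[k]}$ into $R$ messages of length $k_0$. Write their codewords on the $R$ rows of block $l$. This gives each block edge $e$ a sign $c_e$. All other edges of $G$ have sign $1$.

Each vertex $v$ of $G$ gives two buses, $(v,+1)$ and $(v,-1)$. Further buses bring the total to $N$. For each edge $e=vv'$ of $G$, the line between $(v,\pi)$ and $(v',\pi')$ is tight if $\pi\pi'=c_e$. No other line is tight. This defines $f(m)$.

*5) Profiles:* An address $I$ selects one message position in one row of each block. Number the recovery sets of each selected position from $1$ to $\rho$. For each number, list the $tq$ edges in the $t$ recovery sets with that number.

Use the router to connect the right end of each listed edge to the left end of the next edge in its list, with all routes vertex-disjoint. Extend the last edge of each list to its input. This produces $\rho$ disjoint paths in $G$, called *threads*. Each thread starts and ends on the left and has $2a$ edges, where
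$$a=(tq-1)(2w+1)+1 .$$
By Lemma 1, the product of the signs along every thread is $m_I$.

The following buses are *active*: both copies of every interior thread vertex, copy $+1$ of every first vertex, and copy $-b$ of every last vertex. The profile $d^{I,b}$ equals $-1$ at active left buses, $+1$ at active right buses, and $0$ elsewhere.

**Lemma 2:** Let $\Delta_0=-\rho/N$ and $\Delta_1=2a\rho/N$. Then $\varphi_m(\cdot,d^{I,b})$ is a ramp. Its price is $1/2$ if $bm_I=1$, and $a/(2a+1)$ if $bm_I=-1$.

Appendix I proves both lemmas and chooses $s$ to obtain Theorem 1.

## IV. Performance of Separated Procedures

### A. Main results

**Theorem 2:** Let $N$ be sufficiently large, $n\ge1$ and $p\ge N^5n^2$. There are prices $2/5\le\alpha_-<\alpha_+\le1/2$ such that, on the complete network, every separated procedure with $B\le E/\Lambda$ bits of disclosure has worst-case excess cost at least
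$$\frac1{\Lambda^2}\min\Big\{1,\sqrt{E/n}\Big\}.$$

The difficulty is not caused by misspecification. In the hard instances, a single feature equals the optimal reserve among all measurable rules.

The next result shows that the bound is nearly sharp.

**Proposition 1:** Consider any network as in Section II, any two prices in $(0,1)$, any $n\ge2$ and any integer $0\le B\le E$. Some separated procedure with $B$ bits of disclosure has worst-case excess cost at most
$$5\sqrt{\frac{\log(2Np)}n}+4\sqrt{\frac{E-B+1}n}.$$

We make no claim that this procedure is computationally efficient.

To obtain sample complexities, fix $0<\epsilon<\Lambda^{-2}$ and apply Theorem 2 with $n=\lfloor E/(2\Lambda^4\epsilon^2)\rfloor$ and $p=N^5n^2$. Smaller sample sizes are covered too, since a forecaster may discard data.

**Corollary 2:** For large $N$ and $0<\epsilon<\Lambda^{-2}$, there are two prices and $p=\mathrm{poly}(N/\epsilon)$ for which Table I holds on the complete network.

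**TABLE I.** Samples needed for worst-case excess cost $\epsilon$ per bus

| Procedure | Sample complexity |
|---|---|
| Direct (ERM-L1) | $O(\log(N/\epsilon)/\epsilon^2)$ |
| Best separated, $B=E$ | $O(\log(N/\epsilon)/\epsilon^2)$ |
| Every separated, $B\le E/\Lambda$ | $\Omega(E/(\Lambda^4\epsilon^2))$ |
| Best separated, $B=0$ | $O((E+\log(N/\epsilon))/\epsilon^2)$ |

Thus disclosing $E/\Lambda$ bits reduces the term $E/\epsilon^2$ by at most a factor $N^{o(1)}$, whereas disclosing $E$ bits removes it.

### B. Two tools

In the hard instances, the forecaster cannot identify the useful feature without knowing certain parities $m_I$. The first lemma says that the summary reveals almost nothing about these parities.

**Lemma 3:** Let $t\ge2\log_2k$, let $m$ be uniform on $\{\pm1\}^{t\times k}$, and let $T$ be a function of $m$ with at most $2^k$ values. Let $\mathbf I=(I_1,\dots,I_k)$ be independent uniform addresses, and put $y=(m_{I_1},\dots,m_{I_k})$. Let $U$ be an independent uniform element of $\{\pm1\}^k$. Then the total variation distance between $(T,\mathbf I,y)$ and $(T,\mathbf I,U)$ tends to zero as $k\to\infty$, uniformly in $t$ and $T$.

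This is not yet enough. The operator knows the ratings, so an artificial forecast might cause the optimization step itself to select the useful feature. To rule this out, fix $\Delta'<\Delta''$ and define the average marginal value of reserve under a forecast $Q$:
$$\psi_f(Q)=\mathbb E_{D\sim Q}\,\frac{\varphi_f(\Delta',D)-\varphi_f(\Delta'',D)}{\Delta''-\Delta'}\in[0,1].\tag{3}$$
The second lemma says that one forecast cannot steer this quantity independently for many rating vectors.

**Lemma 4:** For any network as in Section II, any rating vectors $f_1,\dots,f_J$, and independent uniform signs $\xi_1,\dots,\xi_J$,
$$\mathbb E\sup_Q\frac1J\sum_{j=1}^J\xi_j\psi_{f_j}(Q)=O\left(\sqrt{\frac{N^3+N\log J}{J}}\right).$$

Appendix II proves these lemmas, and Appendix III combines them with Theorem 1 to prove Theorem 2.

## V. Sparse Networks

The construction uses only the lines that lie over edges of $G$. We can keep these as weak tie lines and connect the buses through a hub. Varying the number $R$ of rows then varies the density.

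**Theorem 3:** Let $N$ be sufficiently large, $6N\le E\le N(N-1)/2$, $n\ge1$ and $p\ge N^5n^2$. There is a network with $N$ buses, at most $E$ lines and at most two admissible ratings per line for which the conclusions of Corollary 1 and Theorem 2 hold.

This network has two susceptance values, and the smaller one depends on $n$. Proposition 1 applies to it unchanged. Consequently, for every $E$ in this range and every $0<\epsilon<\Lambda^{-2}$, Table I holds on a suitable network with at most $E$ lines.

## VI. Concluding Remarks

The guarantee of [1] for ERM-L1 with uniform reserve does not depend on the number of lines once the cost is measured per bus. We have shown that no separated procedure shares this property in the worst case, unless the summary it receives is nearly as long as the full list of ratings.

The result has several limits. The networks and demand distributions are designed to be hard, and we make no claim about typical grids. The accuracy threshold is $N^{-o(1)}$, and we do not know whether a polynomial lower bound holds at fixed per-bus accuracy. The proof uses polynomially many features and a small uncertainty in the day-ahead price. It gives no separation from the bounds of [1] for the $\ell_2$ and kernel classes.

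## Appendix I: Proof of Theorem 1

*1) Proof of Lemma 1:* Write bits additively. Let $\mathbb F$ be the field with $2^s$ elements, and choose $A_0\subset\mathbb F$ of size $\lfloor2^s/s\rfloor$. View a message as a map $A_0^s\to\mathbb F_2$. Interpolate it by a polynomial $F$ on $\mathbb F^s$ of degree less than $|A_0|$ in each variable. The total degree of $F$ is at most $2^s-s\le|\mathbb F|-2$.

Fix an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$ with $\lambda(1)=1$. The codeword is $(\lambda(F(x)))_{x\in\mathbb F^s}$.

A univariate polynomial of degree at most $|\mathbb F|-2$ sums to zero over $\mathbb F$. Hence the message bit at $i\in A_0^s$ is the sum of the code bits at the other $q$ points of any affine line through $i$. There are $\rho$ such lines, and they meet only at $i$. ∎

*2) Proof of Lemma 2:* The threads form an induced subgraph of $G$. For block edges, this holds because only one row of each block is used, and that row is an induced matching. Every other edge is incident to a subdivision vertex or joins a right block vertex to its input. It belongs to a thread whenever its right end does.

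The tight lines over a thread form two disjoint paths. The one starting at copy $+1$ ends at copy $m_I$. The tight lines between active buses therefore form the following paths for each thread.

- If $bm_I=1$, there are two paths, each with $a$ left and $a$ right buses.
- If $bm_I=-1$, there is a *long* path with $a+1$ left and $a$ right buses, and a *short* path with $a-1$ left and $a$ right buses.

Call the union of these paths $\Gamma$, and write $d=d^{I,b}$. In both cases $\mathbf 1^\top d=0$.

*Upper bounds.* Take a vertex cover of $\Gamma$ with $c_-$ left and $c_+$ right buses, and let $\Delta=(c_--c_+)/N$. Put $P_v=\Delta$ on the cover and $P_v=\Delta-d_v$ elsewhere. Then $\mathbf 1^\top P=0$, and all differences $|P_v-P_{v'}|$ are at most $2$. A tight line could have difference above $1$ only if it were an uncovered edge of $\Gamma$. Thus $P$ is feasible and $N\varphi_m(\Delta,d)\le c_+$.

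Covering by all active left buses gives $\varphi_m(\Delta_1,d)=0$, so $\varphi_m$ vanishes for $\Delta\ge\Delta_1$. If $bm_I=1$, covering by all active right buses gives $\varphi_m(-\Delta_1,d)\le\Delta_1$. If $bm_I=-1$, cover each long path by its right buses and each short path by its left buses. This gives $N\varphi_m(\Delta_0,d)\le a\rho$. By convexity, in both cases
$$\varphi_m(\Delta,d)\le\tau(\Delta_1-\Delta)\quad\text{on }[\Delta_0,\Delta_1],$$
where $\tau$ is the price stated in the lemma.

*Lower bounds.* For a feasible $P$, let $g=P+d-\Delta\mathbf 1$. Then $\mathbf 1^\top g=-N\Delta$. Also $g_{v'}-g_v\ge1$ on every edge of $\Gamma$ with left end $v$ and right end $v'$.

Let $\tau\in[0,1]$. Give the edges of $\Gamma$ weights $\omega_e\ge0$ whose sum $\omega(v)$ at a bus is at most $\tau$ on the left and at most $1-\tau$ on the right. Then $\tau+d_v\omega(v)\in[0,1]$ for every $v$, so
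$$\sum_v(g_v)_+\ \ge\ \sum_v\big(\tau+d_v\omega(v)\big)g_v\ \ge\ \sum_e\omega_e-\tau N\Delta.\tag{4}$$

If $bm_I=1$, take $\tau=1/2$ and put weight $1/2$ on a perfect matching. Then (4) gives $\varphi_m\ge(\Delta_1-\Delta)/2$ for all $\Delta$, which completes this case.

If $bm_I=-1$, take $\tau=a/(2a+1)$. On each short path, put weight $\tau$ on a matching that covers its left buses. On each long path $v_0,v_1',v_1,\dots,v_a',v_a$, put
$$\omega(v_{i-1}v_i')=\frac{a-i+1}{2a+1},\qquad \omega(v_i'v_i)=\frac{i}{2a+1}.$$
Every active left bus has weight sum $\tau$, and every right bus has sum at most $1-\tau$. So (4) gives $\varphi_m\ge\tau(\Delta_1-\Delta)$.

Finally, in the same case, apply (4) with $\tau=1/2$ and weight $1/2$ on a matching of size $(2a-1)\rho$. This gives $\varphi_m\ge a\rho/N+(\Delta_0-\Delta)/2$, which is the remaining condition for a ramp. ∎

*3) Parameters:* The number $N_s=2|V(G)|+1$ does not depend on $R$ and lies between $2^{s^2}$ and $2^{s^2+O(s)}$. Choose the largest $s$ with $N_s\le N$. Then $s=\Theta(\sqrt{\log N})$ and $N\le r2^{O(s)}$.

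With $R=r$ we have
$$k\ge r^2(2s)^{-s}\ge E\,2^{-O(s\log s)}.$$
Also $k\le r^2$, so $t\ge2\log_2k$. Lemma 2 gives the prices in Theorem 1 with $\delta=1/(8a+4)\le1/20$, and then $\gamma=\rho/(4N)\ge2^{-O(s)}$. ∎

## Appendix II: Proofs of Lemmas 3 and 4

*1) Proof of Lemma 3:* The values of $T$ that have probability below $2^{-2k}$ carry total probability at most $2^{-k}$. Condition on any other value, and let $m,m'$ be independent draws from the conditional law.

Put $\theta_l=k^{-1}\sum_im_{l,i}m'_{l,i}$. Over the choice of $\mathbf I$, the arrays $m$ and $m'$ give the same vector $y$ with probability $2^{-k}(1+\prod_l\theta_l)^k$.

For fixed $m$ and uniform $m'$, Hoeffding's inequality and a union bound over the signs of the $\theta_l$ give
$$\mathbb P\Big[\sum_l|\theta_l|>t/2\Big]\le2^te^{-tk/8}.$$
Conditioning on $T$ increases this by a factor of at most $2^{2k}$. Outside this event, the arithmetic–geometric mean inequality gives $|\prod_l\theta_l|\le2^{-t}\le k^{-2}$.

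The $\chi^2$ divergence of $y$ from the uniform law is $2^k$ times its collision probability, minus one. Its average over $\mathbf I$ is therefore at most
$$(1+k^{-2})^k-1+2^{3k+t}e^{-tk/8}.$$
This tends to zero uniformly over $t\ge2\log_2k$. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and Jensen's inequality. ∎

*2) Proof of Lemma 4:* By linearity, it suffices to take the supremum over point masses at $d\in\mathbb R^N$.

The minimization in (1) is a linear program with at most $3N^2$ inequalities, whose right-hand side is affine in $d$. The dual feasible set does not depend on $d$ and has at most $K=2^{3N^2}$ vertices. Hence each of the $2J$ functions $\varphi_{f_j}(\Delta',\cdot)$ and $\varphi_{f_j}(\Delta'',\cdot)$ is a maximum of at most $K$ affine functions.

There are at most $2JK^2$ hyperplanes on which two distinct pieces of one function agree. They divide $\mathbb R^N$ into at most $(2JK^2+1)^N$ closed cells. On each cell, the vector $(\psi_{f_j})_{j\le J}$ is affine in $d$. It therefore lies in a subspace of dimension at most $N+1$, and its Euclidean norm is at most $\sqrt J$.

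Choose a $1/2$-net of the unit sphere in each subspace, with at most $5^{N+1}$ points. Let $\mathcal N$ be the union of the nets. The expectation in the lemma is at most
$$\frac2{\sqrt J}\,\mathbb E\max_{u\in\mathcal N}\xi^\top u\le2\sqrt{\frac{2\log|\mathcal N|}J},$$
and $\log|\mathcal N|=O(N^3+N\log J)$. ∎

## Appendix III: Proof of Theorem 2

Take the objects of Theorem 1 and set
$$\kappa=\tfrac13\min\{1,\sqrt{k/n}\},\qquad \alpha_\pm=\bar\tau\pm\delta\kappa/2,\qquad J=N(p-1).$$
In (3), let $\Delta'<\Delta''$ trisect $[\Delta_0,\Delta_1]$, and write $\psi_m=\psi_{f(m)}$.

We bound the excess cost averaged over a random instance. We may therefore fix the random seed of the procedure. Its summary takes at most $2^B\le2^k$ values.

*1) Random instance:* Draw the following independently and uniformly:

- an array $m$ and addresses $\mathbf I=(I_1,\dots,I_k)$;
- signs $\xi_{jz}$ for $j\in[J]$ and $z\in[k]$;
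- an index $j^\star\in[J]$ and a price $\alpha\in\{\alpha_-,\alpha_+\}$.

The ratings are $f(m)$. Put $y_z=m_{I_z}$ and $\sigma_z=y_z\xi_{j^\star z}$.

To generate a data point, draw a context $z$ uniformly from $[k]$. Then draw a sign $b$ that equals $\sigma_z$ with probability $(1+\kappa)/2$, and set $D=d^{I_z,b}$. The $N$ features holding $\widehat d$ are zero. Among the other $J$ features, feature $j$ equals $\Delta_1$ if $\xi_{jz}=1$ and $\Delta_0$ otherwise. Assumptions A1 and A2 hold for each instance.

From now on, $z$ denotes the test context.

*2) Reduction to an event:* Given the instance and $z$, the expected real-time cost is a ramp with price $\bar\tau+\delta\kappa\,\xi_{j^\star z}$. On $[\Delta_0,\Delta_1]$, the expected total cost thus has slope of sign $-\xi_{j^\star z}$ and magnitude at least $\delta\kappa/2$. Since $0<\alpha\le1/2$, leaving this interval cannot lower the cost. Hence feature $j^\star$ is an optimal reserve at both prices, and this rule belongs to $\mathcal H$.

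Let $\chi(u)$ be $2(u-\bar\tau)/(\delta\kappa)$ clipped to $[-1,1]$. Define the event
$$\mathcal B=\{\xi_{j^\star z}\,\chi(\psi_m(Q))<1\},$$
which is independent of $\alpha$. On $\mathcal B$ there are two cases.

- If $\xi_{j^\star z}=1$, then $\psi_m(Q)<\alpha_+$. By convexity, every minimizer at price $\alpha_+$ is less than $\Delta''$.
- If $\xi_{j^\star z}=-1$, then $\psi_m(Q)>\alpha_-$. Every minimizer at price $\alpha_-$ is greater than $\Delta'$.

In each case, one of the two prices yields conditional excess cost at least $\frac13(\Delta_1-\Delta_0)\cdot\frac12\delta\kappa=\gamma\kappa/6$. The conditional excess cost is never negative. So the average excess cost is at least
$$\frac{\gamma\kappa}{12}\,\mathbb P[\mathcal B].\tag{5}$$

*3) Removing the summary:* Let $\mathsf K(\cdot\mid T,\mathbf I,y)$ be the conditional law of $m$ given $(T,\mathbf I,y)$, defined arbitrarily at values of probability zero.

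Consider a modified experiment $\mathbb P'$. Draw $(T,\mathbf I)$ as before, draw $y$ uniformly and independently, and draw $m$ from $\mathsf K$. Generate everything else from $(T,\mathbf I,y)$ as before. By Lemma 3,
$$|\mathbb P[\mathcal B]-\mathbb P'[\mathcal B]|=o(1)\qquad(N\to\infty).\tag{6}$$
Under $\mathbb P'$, the vector $\sigma$ is uniform and independent of $(T,\mathbf I,\xi,j^\star,z)$.

*4) Removing the sample:* Work under $\mathbb P'$ and condition on
$$W=\big(T,\mathbf I,\xi,z,(\sigma_{z'})_{z'\ne z}\big).$$
Then $\sigma_z$ and $j^\star$ are independent and uniform. The forecast is a function of the $n$ training contexts and signs. Given $W$ and $\sigma_z$, these are independent of $(j^\star,m)$.

The Kullback–Leibler divergence between their laws for $\sigma_z=1$ and $\sigma_z=-1$ is
$$\frac nk\,\kappa\log\frac{1+\kappa}{1-\kappa}\le\frac{9n\kappa^2}{4k}\le\frac14 .$$
By Pinsker's inequality, the two laws have common mass at least $3/5$.

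For a fixed distribution $Q$, let $e(Q)$ be the conditional probability of $\mathcal B$ given $W$ if the forecast is always $Q$. Keeping only the common mass gives
$$\mathbb P'[\mathcal B\mid W]\ge\tfrac35\inf_Qe(Q).\tag{7}$$

*5) Bounding all forecasts:* Given $W$ and $j^\star=j$, we have $y_{z'}=\sigma_{z'}\xi_{jz'}$ for $z'\ne z$, while $y_z$ is a uniform sign. Independently for each $j$, draw a vector $y$ in this way and then draw $m^j$ from $\mathsf K(\cdot\mid T,\mathbf I,y)$.

The law of $(m^j)_{j\le J}$ does not involve the signs $(\xi_{jz})_{j\le J}$. These signs are independent of the rest of $W$, and hence of $(m^j)_{j\le J}$.

For $u\in[-1,1]$, the indicator of $u<1$ is at least $(1-u)/2$. Therefore
$$\mathbb E'\inf_Qe(Q)\ \ge\ \frac12-\frac12\,\mathbb E'\sup_Q\frac1J\sum_j\xi_{jz}\,\chi(\psi_{m^j}(Q)).$$
The function $\chi$ has Lipschitz constant $2/(\delta\kappa)\le6N\sqrt n$, because $\delta\ge1/\Lambda\ge1/N$. By contraction and Lemma 4, the last expectation is
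$$O\left(N\sqrt n\,\sqrt{\frac{N^3+N\log J}{J}}\right).$$
Since $J\ge N^6n^2/2$, this is at most $1/2$ for large $N$, uniformly in $n$ and $p$.

Now (7) gives $\mathbb P'[\mathcal B]\ge3/20$, and (6) gives $\mathbb P[\mathcal B]\ge1/8$. By (5), the average excess cost is at least
$$\frac{\gamma\kappa}{96}\ \ge\ \frac{1}{144\,\Lambda^{3/2}}\min\Big\{1,\sqrt{E/n}\Big\}.\tag{8}$$
For large $N$, this is at least twice the claimed bound. ∎

## Appendix IV: Proof of Proposition 1

The operator publishes the ratings of $B$ lines, or of all lines if there are fewer. At most $2^{E-B+1}$ pairs $\theta=(f,\alpha)$ are consistent with this summary. Call their set $\Theta$, and write $\ell_\theta$ for the cost (1).

For each $\theta\in\Theta$, the forecaster runs ERM-L1 on the first $\lfloor n/2\rfloor$ samples and obtains $h_\theta$. By (2), its excess cost is at most $5\sqrt{\log(2Np)/n}$.

For $Q$ supported on $[-1,1]^N$, let the operator choose the smallest minimizer $\Delta_\theta(Q)$. It lies in $[-1,1]$, because the cost has slope $\alpha-1$ below $-1$ and slope $\alpha$ above $1$. Put
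$$g_\theta(Q,x,d)=\ell_\theta(\Delta_\theta(Q),d)-\ell_\theta(h_\theta(x),d)\in[-2,2].$$
By optimality of $\Delta_\theta(Q)$, we have $\mathbb E_{D\sim Q}\,g_\theta(Q,x,D)\le0$.

Fix $\eta>0$ and a finite $\eta$-net of $[-1,1]^N$ in the $\ell_\infty$ norm. Let $\mathcal Q$ be a finite $\eta$-net, in the $\ell_1$ norm, of the distributions on that net.

Let $\omega$ be a probability vector on $\Theta$, and fix $x$. Against any distribution of $d$ on the net, the nearest $Q\in\mathcal Q$ makes the expectation of $\sum_\theta\omega_\theta g_\theta$ at most $2\eta$. The minimax theorem and the Lipschitz property in $d$ then give a distribution $\mu(\omega,x)$ on $\mathcal Q$ with
$$\sum_\theta\omega_\theta\,\mathbb E_{Q\sim\mu(\omega,x)}\,g_\theta(Q,x,d)\le4\eta\qquad\text{for all }d\in[-1,1]^N.\tag{9}$$

Run exponential weights on the remaining $n'=\lceil n/2\rceil$ samples. In round $i$, the weights are $\omega^i$ and expert $\theta$ gains $\mathbb E_{Q\sim\mu(\omega^i,X_i)}\,g_\theta(Q,X_i,D_i)$. For gains in an interval of length $4$, the regret is at most $\sqrt{8n'\log|\Theta|}$ [22]. By (9), every expert therefore has average gain at most
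$$4\eta+4\sqrt{\log|\Theta|/n}.$$

The forecaster picks a round $i$ uniformly and outputs $Q\sim\mu(\omega^i,X_*)$. Since $\omega^i$ depends only on earlier samples, the expected cost of the true $\theta$ exceeds that of $h_\theta$ by the expected average gain of expert $\theta$. We have $\log|\Theta|\le(E-B+1)\log2$ and $\log 2<1$, so a small enough $\eta$ gives the claim. ∎

## Appendix V: Proof of Theorem 3

Use the construction of Section III with the same $s$ and
$$R=\min\{r,\lfloor E/N\rfloor-5\}.$$
Since $E/N\le N\le r2^{O(s)}$, we have $R\ge(E/N)2^{-O(s)}$. Hence $k=Rk_0\ge E/\Lambda$. The values of $t$, $\delta$ and $\gamma$ are unchanged.

Choose as hub a bus that is not a copy of a vertex of $G$. Join it to every other bus by a line with susceptance $1$ and rating $2$. Over each edge of $G$, place four lines with susceptance $\eta>0$. Their admissible ratings are $\eta$ (tight) and $2\eta$. There are no other lines.

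The graph $G$ has at most $2|V(G)|\le N$ edges outside the blocks. It has $tRr\le RN/10$ edges inside them, since $5tr\le|V(G)|$. The network therefore has at most $5N+RN\le E$ lines.

Take the hub as angle reference. Let $P'$ be the injections at the other buses, and let $L$ be the unweighted Laplacian of the tie lines. The angles are $\vartheta=(\mathrm{Id}+\eta L)^{-1}P'$. The constraints are $|\vartheta_v|\le2$ on hub lines, $|\vartheta_v-\vartheta_{v'}|\le1$ on tight tie lines, and $|\vartheta_v-\vartheta_{v'}|\le2$ on the other tie lines.

These constraints define the unit ball of a norm on $\{P:\mathbf 1^\top P=0\}$. As $\eta\to0$, this norm converges to the norm obtained by setting $\vartheta=P'$. The unit balls thus converge in Hausdorff distance.

The proof of Lemma 2 applies to the limiting region. Its lower bounds use only power balance and the tight lines. Its feasible points satisfy $|P_v|\le2$ and have all differences at most $2$.

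The objective in (1) is 1-Lipschitz in $P$ for the $\ell_\infty$ norm, and there are finitely many arrays $m$. So for any $\zeta>0$, a small enough $\eta$ puts every $\varphi_m(\cdot,d^{I,b})$ uniformly within $\zeta$ of a ramp with price $\bar\tau+\delta bm_I$.

Take $\zeta=\gamma\kappa/384$, with $\kappa$ as in Appendix III. The profiles in Corollary 1 are then shattered at scale $\gamma-\zeta\ge1/\Lambda$.

In Appendix III, the ramps are used only to evaluate the true cost of a decision. The bounds on the operator's minimizers and on $\mathbb P[\mathcal B]$ hold for the actual network without change. Thus (5) loses at most $2\zeta$, and the average excess cost is at least $\gamma\kappa/192$. This is half of the left side of (8), which suffices. ∎
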